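# The price of not knowing the cost class in online convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Hazan, Agarwal and Kale (2007) showed that exp-concave costs allow logarithmic regret in online convex optimization. Many other classes of convex costs also allow regret far below $\sqrt T$, provided the player is told the class in advance. We determine how much this information is worth.

We consider Lipschitz convex costs with values in $[0,1]$ on an $n$-dimensional convex body, each revealed in full after its round. We give one algorithm that, on every class whose minimax regret is at most $V$, where $V\ge1$, has regret
$$O\big((nV+n^{4/3}V^{2/3})\log T\big).$$
It knows neither the class nor $V$, and it has a randomized polynomial-time implementation with standard oracles. We prove that both terms are necessary up to a factor $O(\log^3T)$, when $V$ is at least a constant times $\log^2T$ and $T$ is at least a fixed polynomial in $n$ and $V$. The best possible ratio to the minimax regret plus one is therefore $n^{4/3}$, up to logarithms.

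The algorithm runs exponential weights on pairs of points. It uses the difference between the two points to learn a correction to the weighted mean.

**Keywords** Online convex optimization · Minimax regret · Universal algorithms · Mixability

## 1 Introduction

In online convex optimization a player repeatedly picks a point of a convex set, and then pays according to a convex function that was not known in advance. Performance is measured by regret, the excess of the total cost over that of the best fixed point. For general Lipschitz costs the optimal regret is of order $\sqrt T$ (Zinkevich 2003). For $\alpha$-exp-concave costs in dimension $n$, Hazan et al. (2007) obtained $O(\frac n\alpha\log T)$.

Every class $\mathcal F$ of costs has its own minimax regret $V_T(\mathcal F)$. It may be small because the costs are curved, because the domain is curved, or because of a relation among the costs that none of them shows alone. The strategy that attains it is built from a description of $\mathcal F$. We ask what a player can achieve without that description, and we answer the question up to logarithmic factors.

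The answer has two regimes. When the minimax regret exceeds the dimension, ignorance of the class costs a factor $n$. As the minimax regret decreases, the factor grows to $n^{4/3}$. In fixed dimension, every polynomial rate is retained up to one logarithm.

### 1.1 Universal algorithms and mixability

Algorithms that adapt to the type of cost are called universal. This line of work includes MetaGrad (van Erven and Koolen 2016), Maler (Wang et al. 2019) and the recent single-learner method of Yang et al. (2026). It treats general convex, exp-concave and strongly convex costs. Curved domains give further fast rates (Huang et al. 2017), which universal algorithms also attain in stochastic settings (Tsuchiya and Ito 2024). These methods need only gradients and are much faster than ours. Their guarantees cover a list of specified conditions, whereas ours covers all classes.

The classical general condition for fast rates is mixability (Vovk 1998). It says that each distribution over decisions can be replaced by one decision that does at least as well on every cost in the class, in an exponential sense. Van Erven et al. (2015) related approximate forms of mixability to the conditions for fast statistical rates. Abernethy et al. (2009) connected slow online rates to ties between minimizers. Our Lemma 3 is a quantitative argument in this tradition.

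For exp-concave costs the replacement decision is the mean, whatever the class. For mixable costs it depends on the class. A known class can sometimes be reparameterized to make the mean work (Kamalaruban et al. 2015), but for an unknown class the replacement has to be learned during play. Our main contribution is to find the cost of this learning, with matching upper and lower bounds.

## 2 Preliminaries

### 2.1 Online convex optimization

The domain $\mathcal P\subset\mathbb R^n$ is compact and convex, with nonempty interior and diameter $D$. A *cost* is a convex $G$-Lipschitz function $f:\mathcal P\to[0,1]$. The player knows $\mathcal P$, $G$ and the horizon $T\ge3$. The parameters $G$ and $D$ affect our running time but not our regret bounds.

In round $t$ the player chooses $x_t\in\mathcal P$ and then receives the function $f_t$. The regret is
$$\mathrm{Regret}=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal P}\sum_{t=1}^Tf_t(x).$$
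For a nonempty class $\mathcal F$ of costs, put
$$V_T(\mathcal F)=\inf_{\mathcal A}\ \sup_{f_1,\dots,f_T\in\mathcal F}\mathbf E[\mathrm{Regret}].$$
The algorithms $\mathcal A$ may be randomized, may depend on $\mathcal F$, and have no computational limits.

### 2.2 Notation and definitions

We write $(a)_+=\max\{a,0\}$, and $\log$ is the natural logarithm. A class is *$\alpha$-mixable* if for every distribution $\rho$ on $\mathcal P$ there is $m\in\mathcal P$ with $e^{-\alpha f(m)}\ge\mathbf E_\rho e^{-\alpha f}$ for all $f$ in the class. It is *$\alpha$-exp-concave* if $m$ can always be taken to be the mean of $\rho$.

Our analysis uses a weaker property of individual sequences.

**Definition** For $B\ge1$, a sequence of costs is *$B$-curved* if for every distribution $\rho$ on $\mathcal P$ there is $m\in\mathcal P$ such that
$$\sum_t\Big(f_t(m)-\mathbf E_\rho f_t+\frac1B\mathrm{Var}_\rho f_t\Big)_+\le B.\tag{1}$$

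The property is preserved when $B$ increases and when costs are deleted. Every sequence of length $T$ is $\sqrt T$-curved, by taking $m$ to be the mean.

A sequence from an $\alpha$-mixable class with $\alpha\le1$ is $(4/\alpha)$-curved. Indeed, $e^{-a}\ge1-a+a^2/3$ on $[-1,1]$, and $\mathrm{Var}_\rho f\le1/4$, so
$$f(m)\le\mathbf E_\rho f-\frac1\alpha\log\Big(1+\frac{\alpha^2}3\mathrm{Var}_\rho f\Big)\le\mathbf E_\rho f-\frac\alpha4\mathrm{Var}_\rho f .$$

We use three facts about log-concave distributions (see Lovász and Vempala 2007, Sect. 5).

- **(F1)** Their affine images are log-concave.
- **(F2)** A closed halfspace containing the mean has probability at least $1/e$.
- **(F3)** In one dimension, if the standard deviation is $s>0$, then the density is at most $1/s$.

### 2.3 Summary of our results

**Theorem 1** *There is a deterministic algorithm, given only $\mathcal P$, $G$ and $T$, whose regret on every $B$-curved sequence of costs is*
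$$O\big((nB+n^{4/3}B^{2/3})\log T\big).$$
*For every class $\mathcal F$, this bound holds on all sequences from $\mathcal F$ with $B=1+V_T(\mathcal F)$. The implied constants are absolute.*

The class may be chosen in hindsight, for example as the set of costs that actually occurred. Section 3.2.2 gives a randomized polynomial-time implementation.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, $B\ge144$ and $T\ge n(B+n^{1/3}B^{2/3})^2$. There is a polytope $\mathcal P\subseteq[0,1]^n$ such that, for every randomized algorithm, some class $\mathcal F$ of $C$-Lipschitz costs satisfies:*

1. *$\mathcal F$ is $\frac1{2B}$-mixable, and $V_T(\mathcal F)\le CB\log^2T$;*
2. *on some sequence from $\mathcal F$, the algorithm has expected regret at least $c\,(nB+n^{4/3}B^{2/3})$.*

Table 1 compares these results with the classical ones. For a small constant $\alpha$, exp-concave costs allow regret nearly linear in $n$, and so does a known mixable class. An unknown mixable class forces $n^{4/3}$.

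**Table 1** Worst-case regret for $\alpha\le1\le V$. The lower bounds hold in the range of Theorem 2, with $B=1/(2\alpha)$ and $B=V/(C\log^2T)$ respectively.

| Costs | Upper bound | Lower bound proved here |
|---|---|---|
| $\alpha$-exp-concave (Hazan et al. 2007) | $O(\frac n\alpha\log T)$ | |
| Known $\alpha$-mixable class (Vovk's algorithm with a uniform prior) | $O(\frac n\alpha\log T)$ | |
| Unknown $\alpha$-mixable class | $O\big((\frac n\alpha+\frac{n^{4/3}}{\alpha^{2/3}})\log T\big)$ | $\Omega\big(\frac n\alpha+\frac{n^{4/3}}{\alpha^{2/3}}\big)$ |
| Unknown class with $V_T(\mathcal F)\le V$ | $O\big((nV+n^{4/3}V^{2/3})\log T\big)$ | $\Omega\big((nV+n^{4/3}V^{2/3})/\log^2T\big)$ |

## 3 The algorithm

### 3.1 Small minimax regret forces curvature

The following lemma reduces the second assertion of Theorem 1 to the first.

**Lemma 3** *Every sequence of $T$ costs from $\mathcal F$ is $72(1+V_T(\mathcal F))$-curved.*

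*Proof* Put $B=72(1+V_T(\mathcal F))$, and suppose that for some $\rho$ no point satisfies (1). Since $(a)_+=\max_{0\le w\le1}wa$, the minimax theorem gives weights $w_t\in[0,1]$ with
$$\min_m\sum_tw_t\Big(f_t(m)-\mathbf E_\rho f_t+\frac1B\mathrm{Var}_\rho f_t\Big)>B.$$
For $x,y\in\mathcal P$ define
$$W=\sum_tw_t(f_t(x)-f_t(y))^2,\qquad \Delta=\sum_tw_t\frac{f_t(x)+f_t(y)}2-\min_m\sum_tw_tf_t(m)\ge0.$$
For independent $x,y\sim\rho$, the expectation of $W/(2B)-\Delta$ exceeds $B$. Fix a pair for which this quantity exceeds $B$. Then $W>2B^2$ and $\Delta<W/(2B)$.

Let $s=\sum_tw_t$, $\sigma^2=W/s\le1$, and $k=\lceil B^2/(36\sigma^2)\rceil$. Then $k\le\lceil s/72\rceil\le T$. Put $v=k\sigma^2$, so that $1\le B^2/36\le v\le B^2/36+1$.

Draw $k$ independent costs, each equal to $f_t$ with probability $w_t/s$. Let $S$ be the sum of the $k$ differences $f(x)-f(y)$, and write $\mathbf ES^2=v+u^2$ with $u\ge0$. Each difference lies in $[-1,1]$, so expanding the fourth power gives
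$$\mathbf ES^4\le v+4vu+3v^2+6vu^2+u^4\le8(\mathbf ES^2)^2.$$
By Hölder's inequality, $\mathbf E|S|\ge(\mathbf ES^2)^{3/2}/(\mathbf ES^4)^{1/2}\ge\sqrt v/3$. Comparing with the better of $x$ and $y$, every player has expected regret on these $k$ rounds at least
$$\frac{\mathbf E|S|}2-\frac{k\Delta}s\ge\frac{\sqrt v}6-\frac v{2B}\ge\frac B{72}-\frac1{2B}>V_T(\mathcal F).$$

Draw each of the remaining $T-k$ costs uniformly from the first $k$. The best point for the first $k$ rounds minimizes the conditional expected cost of each later round. Hence the expected regret does not decrease, which contradicts the definition of $V_T(\mathcal F)$. □

### 3.2 Paired Exponential Weights

Exponential weights with rate $\eta$ has regret about $(n\log T)/\eta$ plus $\eta$ times the sum of the variances of the costs. By (1), moving a fraction $h\approx\eta B$ of the way towards the point $m$ would cancel the variance term. However, $m$ is unknown, and it changes as the weights change. The algorithm in Fig. 1 deals with this in three ways.

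First, it favors points whose weight has recently risen above a stored value, called a *mark*. This earns about $1/\eta$ whenever the weights move substantially. We divide time into epochs according to this movement, so each epoch has a budget of order $1/\eta$.

Second, it puts its weights on pairs $\omega=(z,z')\in\mathcal P\times\mathcal P$, and charges a pair the convex cost
$$g_t(\omega)=\max\{f_t(z),f_t(z')\}.$$
The law of $z'-z$ then describes the displacements that would have done little harm so far.

Third, it uses that law as a prior for learning the move towards $m$. We will show that this takes $O(hn+B)$ mistakes of size $O(h)$ per epoch. The budget covers the term $h^2n$ when $1/\eta$ is at least of order $n^{1/3}B^{2/3}$.

Densities and integrals on $\mathcal P\times\mathcal P$ are taken with respect to the uniform probability measure.

---

**PAIRED EXPONENTIAL WEIGHTS, PEW($B$)**

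Inputs: $\mathcal P$, $G$, $T$ and $B\ge1$. Set
$$\eta=\frac{10^{-9}}{B+n^{1/3}B^{2/3}},\qquad h=10^8\eta B,\qquad\kappa=\frac1{3000},\qquad\varepsilon=\frac h{GT}.$$
Start with the marks $b_1\equiv1$. Round 1 opens an epoch. In round $t$:

1. Let $p_t$ be the density proportional to $\exp(-\eta\sum_{i<t}g_i)$. Put
$$u_t=\frac{p_t}{b_t}-1,\qquad q_t=p_t\Big(1+\frac{u_t-\mathbf E_{p_t}u_t}2\Big),\qquad y_t=\mathbf E_{q_t}z,\qquad K_t=12h(\mathcal P-y_t).$$
2. If the round opens an epoch, let $Q$ be the law of $\xi=z'-z$ under $p_t$.
3. Let $\mu$ be the mean of $Q$, and let $d$ be its Euclidean projection onto $K_t$. While $\|\mu-d\|>\varepsilon$, reweight $Q$ by $\exp(-(\mu-d)^\top\xi/D^2)$ and recompute $\mu$ and $d$. Call the final values $\mu_t$ and $d_t$.
4. Play $x_t=y_t+\kappa d_t$.
5. Let $\nabla_t$ be a subgradient of $f_t$ at $x_t$ of norm at most $G$, and let $v_t=\mathrm{Var}_{p_t}g_t$. Reweight $Q$ by $e^{-\ell_t}$, where
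$$\ell_t(\xi)=\Big(\frac{\nabla_t^\top\xi}h+\frac{v_t}{10^4B}\Big)_+.$$
6. Renew the mark, $b_{t+1}=p_{t+1}$, at pairs where $|p_{t+1}/b_t-1|>1/2$. Elsewhere keep $b_{t+1}=b_t$. Put $M_t=\int|b_{t+1}-b_t|$. If the sum of the $M_i$ over the current epoch exceeds $1/3$, round $t+1$ opens a new epoch.

**Fig. 1** The PAIRED EXPONENTIAL WEIGHTS algorithm. To reweight is to multiply the density by the given function and normalize.

---

Several ingredients are borrowed. The weights in step 1 are those of Hazan et al. (2007), applied to $g_t$. Step 3 approximates the relative-entropy projection onto a constraint on the mean, as used by van der Hoeven et al. (2018). Step 5 is a soft form of a cut through the centroid (see Bertsimas and Vempala 2004).

**Theorem 4** *If the first $\tau\le T$ costs form a $B$-curved sequence, then the regret of* PEW($B$) *on these rounds is at most $R(B)=3n\log T/\eta$.*

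#### 3.2.1 Analysis of PAIRED EXPONENTIAL WEIGHTS

We first check that the algorithm is well defined. Note that $h\le1/10$ and $|u_t|\le1/2$. Therefore $q_t$ is a probability density, and
$$q_t\ge p_t/2,\qquad 2p_t/3\le b_t\le2p_t.\tag{2}$$
The functions $p_t$ and $b_t$ are symmetric in $z$ and $z'$. By (F1), $Q$ is always log-concave.

Write $d_t=12h(a_t-y_t)$ with $a_t\in\mathcal P$. Then $x_t=(1-12\kappa h)y_t+12\kappa h\,a_t$ lies in $\mathcal P$. Moreover,
$$\frac{\nabla_t^\top d_t}h=\frac{12\nabla_t^\top(a_t-x_t)}{1-12\kappa h}\le24,\qquad\text{so}\qquad\ell_t(d_t)\le25,\tag{3}$$
because $\nabla_t^\top(a_t-x_t)\le f_t(a_t)-f_t(x_t)\le1$.

For a fixed distribution $Q^*$, reweighting $Q$ by $e^{-\psi}$ changes the relative entropy $\mathrm{KL}(Q^*\|Q)$ by
$$\mathbf E_{Q^*}\psi+\log\mathbf E_Qe^{-\psi}.\tag{4}$$
Suppose that the mean $\mu^*$ of $Q^*$ lies in $K_t$, and put $w=\mu-d$ in step 3. Since $d$ is a projection, $w^\top(\mu^*-\mu)\le-\|w\|^2$. Also $\|\xi\|\le D$. By Hoeffding's lemma, each pass of the loop changes the relative entropy by at most
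$$\frac{w^\top(\mu^*-\mu)}{D^2}+\frac{\|w\|^2}{2D^2}\le-\frac{\|w\|^2}{2D^2}.\tag{5}$$

Take for $Q^*$ the value of $Q$ at the start of the epoch. Its mean is $0\in K_t$. The relative entropy starts at zero, stays nonnegative, and rises by at most $GD/h+1$ in each step 5. So for any costs, the loop makes at most
$$2T(GD/h+1)D^2/\varepsilon^2\tag{6}$$
passes per epoch.

We now turn to the regret. Let $\lambda_t(x)=f_t(x_t)+\nabla_t^\top(x-x_t)$, and define
$$\delta_t(\omega)=g_t(\omega)-\lambda_t(z),\qquad\beta_t=\mathbf E_{p_t}\delta_t.$$
Since $\lambda_t\le f_t$,
$$\delta_t\ge f_t(z)-\lambda_t(z)\ge0,\qquad\delta_t\ge\nabla_t^\top(z'-z).\tag{7}$$
As $\lambda_t$ is affine, (2) gives
$$f_t(x_t)=\mathbf E_{q_t}\lambda_t(z)+\kappa\nabla_t^\top d_t\le\mathbf E_{q_t}g_t-\frac{\beta_t}2+\kappa\nabla_t^\top d_t.\tag{8}$$

The next two lemmas are proved in the appendices. The first shows that movement of the weights lowers the regret.

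**Lemma 5** *With $M=\sum_{t\le\tau}M_t$,*
$$\sum_{t\le\tau}\mathbf E_{q_t}g_t\le\min_x\sum_{t\le\tau}f_t(x)+\frac{2n\log T}\eta+1+3\eta\sum_{t\le\tau}v_t-\frac M{16\eta}.$$

The second lets us measure all the variances of an epoch under one distribution.

**Lemma 6** *Every probability density $\nu\le6p_t$ satisfies $v_t\le10^4\big(\mathrm{Var}_\nu f_t(z)+6\beta_t\big)$.*

The main step bounds the cost of learning the correction.

**Lemma 7** *Under the hypothesis of Theorem 4, let $I$ be the set of rounds $t\le\tau$ of one epoch. Then*
$$h\sum_{t\in I}\ell_t(d_t)\le500(h^2n+hB)+1500\sum_{t\in I}\beta_t.$$

*Proof* Let $s$ be the first round of $I$. The sum of the $M_t$ over all rounds of $I$ but the last is at most $1/3$. By (2),
$$\int\min_{t\in I}b_t\ge\int b_s-\frac13\ge\frac13.$$
Let $\nu$ be the probability density proportional to $\min_{t\in I}b_t$. It is symmetric in $z$ and $z'$, and
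$$\nu\le6p_t\le12q_t\qquad(t\in I).\tag{9}$$

Put $\bar z=\mathbf E_\nu z$. Apply (1) to the law of $z$ under $\nu$. This gives $m\in\mathcal P$ and numbers $r_t\ge0$ with $\sum_{t\le\tau}r_t\le B$ such that
$$f_t(m)\le\mathbf E_\nu f_t(z)-\frac1B\mathrm{Var}_\nu f_t(z)+r_t\qquad(t\le\tau).\tag{10}$$

Let $\omega^*=(\bar z,m)$. Draw $\omega\sim\nu$ and put $\tilde\omega=(1-h)\omega+h\omega^*$. Let $Q^*$ be the law of the difference of the two components of $\tilde\omega$, that is, of
$$(1-h)(z'-z)+h(m-\bar z).$$
We establish three properties of $Q^*$.

**Claim 1** *The mean of $Q^*$ lies in $K_t$ for all $t\in I$.*

By symmetry the mean is $h(m-\bar z)$. By (9), $q_t-\nu/12$ is nonnegative, and its integral is $11/12$. Hence
$$y_t+\frac{m-\bar z}{12}=\int z\Big(q_t-\frac\nu{12}\Big)+\frac m{12}\in\mathcal P,$$
which is the claim.

**Claim 2** *At the start of the epoch, $\mathrm{KL}(Q^*\|Q)\le2+4hn$.*

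Let $\Gamma=\sum_{t<s}g_t$, a convex function. By Jensen's inequality and (10), both $f_t(\bar z)$ and $f_t(m)$ are at most $\mathbf E_\nu g_t+r_t$. So $\Gamma(\omega^*)\le\mathbf E_\nu\Gamma+B$, and therefore $\mathbf E\Gamma(\tilde\omega)\le\mathbf E_\nu\Gamma+hB$.

The density of $\tilde\omega$ is $(1-h)^{-2n}\nu(\omega)$. Relative entropy does not increase when the same map is applied to both distributions. Thus
$$\begin{aligned}\mathrm{KL}(Q^*\|Q)&\le\mathbf E\log\frac{\nu(\omega)}{(1-h)^{2n}p_s(\tilde\omega)}\\&=\mathbf E\log\frac{\nu(\omega)}{p_s(\omega)}-2n\log(1-h)+\eta\,\mathbf E[\Gamma(\tilde\omega)-\Gamma(\omega)]\\&\le\log6+4hn+\eta hB\le2+4hn.\end{aligned}$$

**Claim 3** *For $t\in I$, $h\,\mathbf E_{Q^*}\ell_t\le hr_t+12\beta_t$.*

By (7), (9) and (10),
$$\nabla_t^\top(m-\bar z)=\lambda_t(m)-\mathbf E_\nu\lambda_t(z)\le f_t(m)-\mathbf E_\nu f_t(z)+6\beta_t\le r_t-\frac{\mathrm{Var}_\nu f_t(z)}B+6\beta_t.$$
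Lemma 6 and $B\ge1$ now give
$$\nabla_t^\top(m-\bar z)+\frac{v_t}{10^4B}\le r_t+12\beta_t.$$
Also $\mathbf E_\nu(\nabla_t^\top(z'-z))_+\le6\beta_t$, by (7) and (9). Hence $h\,\mathbf E_{Q^*}\ell_t\le6\beta_t+h(r_t+12\beta_t)$, which proves the claim.

We now follow $\mathrm{KL}(Q^*\|Q)$ through the epoch. By Claim 1 and (5), step 3 never increases it. In step 5, we have $\ell_t\ge\ell_t(\mu_t)$ on the set $\{\xi:\nabla_t^\top(\xi-\mu_t)\ge0\}$, which has probability at least $1/e$ by (F2). So
$$\log\mathbf E_Qe^{-\ell_t}\le-\frac{1-e^{-\ell_t(\mu_t)}}e\le-\frac15\min\{\ell_t(\mu_t),1\}\le-\frac15\Big(\frac{\ell_t(d_t)}{25}-\frac2T\Big).$$
The last step uses (3), the bound $\|\mu_t-d_t\|\le2\varepsilon$, and the fact that $\ell_t$ is $(G/h)$-Lipschitz.

Sum (4) over the epoch. The final relative entropy is nonnegative, so Claim 2 yields
$$\sum_{t\in I}\ell_t(d_t)\le125\Big(3+4hn+\sum_{t\in I}\mathbf E_{Q^*}\ell_t\Big).$$
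Multiply by $h$, and apply Claim 3 and $3+B\le4B$. □

*Proof of Theorem 4* All sums are over $t\le\tau$. By the definitions of $\ell_t$, $h$ and $\kappa$,
$$\kappa\nabla_t^\top d_t\le\kappa h\,\ell_t(d_t)-\frac{\kappa hv_t}{10^4B}\le\kappa h\,\ell_t(d_t)-3\eta v_t.$$
There are at most $1+4M$ epochs, so Lemma 7 gives
$$\kappa\sum_t\nabla_t^\top d_t\le\frac{1+4M}6(h^2n+hB)+\frac12\sum_t\beta_t-3\eta\sum_tv_t.$$
Insert this and Lemma 5 into (8). The sums of $\beta_t$ and of $v_t$ cancel, leaving
$$\mathrm{Regret}\le\frac{2n\log T}\eta+1-\frac M{16\eta}+\frac{1+4M}6(h^2n+hB).$$
Finally,
$$\eta(h^2n+hB)=10^{16}\eta^3B^2n+10^8\eta^2B^2\le10^{-9}.$$
So the coefficient of $M$ is negative, and the remaining terms total at most $3n\log T/\eta$. □

*Proof of Theorem 1* Start PEW with the parameter $B'=1$. Whenever the regret of the current run, measured on its own rounds, exceeds $R(B')$, double $B'$ and start again.

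If the whole sequence is $B$-curved, then by Theorem 4 no run with $B'\ge B$ is stopped. Regret grows by at most 1 per round, so each run has regret at most $R(B')+1$. The total regret is at most the sum of the regrets of the runs. Since $2^{2/3}\le R(2B')/R(B')\le2$, this sum is $O(R(B))$. The assertion about classes follows from Lemma 3. □

#### 3.2.2 Implementation and running time

Suppose that we can evaluate past costs and their subgradients, that we can project onto $\mathcal P$, and that we know a ball of radius $r$ inside $\mathcal P$. Then the bound of Theorem 1 can be attained with probability at least $1-1/T$, in time polynomial in $n$, $T$, $GD$ and $\log(D/r)$.

We use the sampler of Lovász and Vempala (2006). It samples a log-concave density on such a body, whose logarithm varies by at most $A$, within total variation distance $\zeta$ in time polynomial in $n$, $A$, $\log(D/r)$ and $1/\zeta$. It applies to $p_t$. It also applies to $Q$, which is the image of a density on $\mathcal P\times\mathcal P$ proportional to $p_s(\omega)e^{-\Psi(z'-z)}$, where $\Psi$ is an explicit convex function.

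The ratios of successive normalizing constants of $p_t$, and the quantities $y_t$, $\mu$, $v_t$ and $M_t$, are expectations of bounded functions under these distributions. They can all be estimated to inverse polynomial accuracy with the required probability. The mark at a sampled pair is computed by replaying step 6 with the stored estimates of the normalizing constants.

The analysis tolerates these errors, as follows.

- *Marks.* The proofs only need a rule, symmetric in $z$ and $z'$, that renews when $|p_{t+1}/b_t-1|>1/2$ and never when this quantity is below $1/4$.
- *Epochs.* The proofs only need an epoch to end when its movement exceeds $1/3$, and never while its movement is below $1/4$.
- *Means.* Estimate $y_t$ by a point of $\mathcal P$, and estimate $\mu$, both within $\varepsilon/12$. The set $K_t$ moves by at most $\varepsilon/10$. Then (5) holds with $-\|w\|^2/(4D^2)$ on the right, and the loop ends with $\|\mu_t-d_t\|\le2\varepsilon$, as used in Lemma 7. The error in $y_t$ adds at most $1/T$ to (8).
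- *Variances.* Use a nonnegative underestimate of $v_t$ that is accurate to $1/T$. This adds at most 1 to the regret.
- *Restarts.* Compute the regret of the current run within 1 by convex minimization, and raise the threshold by a constant.

Since $h\ge n^{-1/3}/20$, the number of passes, which is at most twice (6), is polynomial.

## 4 The lower bound

The construction has about $n$ stages. In each stage the player bets on fair coin flips, and so falls behind the best bet in hindsight. A hedge is available that would remove this regret. Using it without penalty requires secret keys, which a player who knows the class possesses. All stages enter their keys in the same coordinates, so one set of $O(n)$ coordinates defeats an uninformed player in every stage.

*Proof of Theorem 2* Put
$$J=\lfloor n/4\rfloor,\qquad r=\Big\lfloor\max\Big\{\frac B{12},\Big(\frac{nB^2}{144}\Big)^{1/3}\Big\}\Big\rfloor,\qquad L=r^2.$$
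There are $J$ stages of $L$ rounds each, followed by zero costs. Note that $JL\le T$.

**The domain.** A point has coordinates $a_j,s_j\in[0,1]$ for $1\le j\le J$.

If $r>B/12$, we say that *keys are used*. In that case put $H=\lceil2L/B\rceil$ and $K=\lceil12r/B\rceil$, and add coordinates $w_{ik}\ge0$ for $i\le H$ and $k\le K$, subject to $\sum_kw_{ik}\le1$. Here $L/B\ge1$ and $r^3\le nB^2/144$, so
$$HK\le\frac{3L}B\cdot\frac{24r}B\le\frac n2.$$
Unused coordinates in $[0,1]$ bring the dimension to $n$.

**The costs.** Let $\theta(x)=x-x(1-x)/B$ on $[0,1]$. Then $\theta(0)=0$, $\theta(1)=1$, $\frac12\le\theta'\le\frac32$ and $\theta''=2/B$.

At the end of stage $j$ a bit $\sigma_j$ will be fixed. For a point of $\mathcal P$, write $u_0=0$ and $u_j=\max_{l\le j}|a_l-\sigma_l|$. In each round of stage $j$, draw a fair bit $y$. An *ordinary* round has the cost $f$ given by
$$7f=\max\Big\{|a_j-y|-\frac{\min\{a_j(1-a_j),s_j\}}B,\ \theta(u_{j-1})\Big\}+6\,\theta(u_{j-1}).\tag{11}$$

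If keys are used, draw independent uniform keys $k(j,i)\in\{1,\dots,K\}$. Each round is independently a *test* with probability $1/B$. In the $i$-th test of stage $j$, the last term of (11) is replaced by
$$6\,\theta\big(\max\{u_{j-1},\ s_j-w_{i,k(j,i)}\}\big).$$
After the $H$-th test, the rest of the stage has zero costs. The rounds of a stage that are not replaced by zero costs are *live*. If keys are not used, all rounds of a stage are ordinary and live.

Let $\sigma_j$ be a majority value of the bits $y$ in the live rounds of stage $j$. The costs of stage $j$ involve only $\sigma_1,\dots,\sigma_{j-1}$. All costs are convex, are $O(1)$-Lipschitz, and take values in $[0,1]$. The sequence does not depend on the player. Let $\mathcal F$ be the set of costs that occur in it.

**Claim 4** *Every algorithm has expected regret at least $Jr/84$ on this random sequence.*

Condition on the past and on the player's point in a live round. Suppose first that keys are used. The key $k$ of the next test is still uniform, so $\mathbf Ew_{ik}\le1/K$. Since $\theta(x)\ge x/2$,
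$$\mathbf E[7f]\ge\frac12-\frac{s_j}B+\frac3B\mathbf E(s_j-w_{ik})_+\ge\frac12-\frac1{BK}\ge\frac12-\frac1{12r}.$$
If keys are not used, then $\mathbf E[7f]\ge\frac12-\frac1B\ge\frac12-\frac1{12r}$ as well.

The point with $a=\sigma$, $s=0$ and $w=0$ has $7f=|\sigma_j-y|$ in live rounds. Over a stage with $N$ live rounds this sums to $N/2-|S_N|/2$, where $S_N$ is a sum of $N$ fair signs. By Markov's inequality, $N=L$ with probability at least $1/2$, independently of the signs. Khintchine's inequality gives $\mathbf E|S_L|\ge r/\sqrt2$. So each stage contributes expected regret at least
$$\frac17\Big(\frac r{4\sqrt2}-\frac L{12r}\Big)\ge\frac r{84}.$$

**Claim 5** *For every outcome, $\mathcal F$ is $\frac1{2B}$-mixable.*

Consider the convex set of *profiles*
$$U=\{u:0=u_0\le u_1\le\dots\le u_J\le1\}.$$
For a live cost $f$ of stage $j$ with bit $y$, define
$$7\phi_f(u)=6\,\theta(u_{j-1})+\begin{cases}\theta(u_j)&\text{if }y=\sigma_j,\\ \theta(\max\{1-u_j,u_{j-1}\})&\text{if }y\ne\sigma_j.\end{cases}$$
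For the zero cost put $\phi_f=0$.

Each point $x\in\mathcal P$ has a profile $u(x)$. The first entry of the maximum in (11) is at least $\theta(|a_j-y|)$. If $y=\sigma_j$, then $\max\{|a_j-y|,u_{j-1}\}=u_j$. Otherwise $|a_j-y|\ge1-u_j$. Therefore
$$f(x)\ge\phi_f(u(x))\qquad(f\in\mathcal F).\tag{12}$$

Conversely, given $u\in U$, define the point $x(u)$ by
$$|a_j-\sigma_j|=s_j=u_j,\qquad w_{ik}=\sum_{j:\,k(j,i)=k}(u_j-u_{j-1}).$$
It lies in $\mathcal P$, because $\sum_kw_{ik}=u_J\le1$. It satisfies $a_j(1-a_j)\le s_j$ and $s_j-w_{i,k(j,i)}\le u_{j-1}$. Hence
$$f(x(u))=\phi_f(u)\qquad(f\in\mathcal F).\tag{13}$$

Let $\alpha=1/(2B)$. Since $\alpha(\theta')^2\le\theta''$, the function $e^{-\alpha\theta}$ is concave and decreasing. Its composition with a convex function is therefore concave. The function $e^{-\alpha\phi_f}$ is a weighted geometric mean of two such compositions, so it is concave on $U$.

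Given $\rho$, take $m=x(\mathbf E_\rho u)$. By (13), concavity and (12), $e^{-\alpha f(m)}\ge\mathbf E_\rho e^{-\alpha f}$ for all $f\in\mathcal F$.

**Claim 6** *For every outcome, $V_T(\mathcal F)=O(B\log^2T)$.*

By (12) and (13), it suffices to bound the regret for the costs $\phi_f$ on $U$. Take any sequence of $T$ costs from $\mathcal F$, and let $N_j$ count its live costs from stage $j$. We show that some optimal profile has few nonzero increments $\Delta_j=u_j-u_{j-1}$.

Lower $u_j,\dots,u_J$ by $\Delta_j$. This removes one increment and preserves the others. It leaves the costs of earlier stages unchanged. For a cost of stage $j$, it raises $7\phi_f$ by at most $\frac32\Delta_j$. For a cost of a later stage, it lowers $7\phi_f$ by at least $3\Delta_j-\frac32\Delta_j=\frac32\Delta_j$.

Hence some optimal profile has $\Delta_j=0$ unless $N_j>\sum_{l>j}N_l$. At each such index the tail sum of the $N_l$ more than doubles, so there are at most $1+\log_2T$ of them. Rounding the increments down to multiples of $1/T$ changes the total cost by $O(\log T)$.

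There are at most $N^*=(J(T+1))^{1+\log_2T}$ rounded profiles with this few increments. The weighted average algorithm has regret at most $(\log N^*)/\alpha$ against $N^*$ fixed points under $\alpha$-exp-concave costs (Kivinen and Warmuth 1999). This is $O(B\log^2T)$, which proves the claim.

By Claim 4, some outcome gives the algorithm expected regret at least $Jr/84=\Omega(nB+n^{4/3}B^{2/3})$. Claims 5 and 6 hold for that outcome. □

## 5 Conclusions

For bounded convex costs with full information, a player who does not know the class can guarantee regret $nV+n^{4/3}V^{2/3}$ up to a logarithm, where $V\ge1$ bounds the regret of a player who does. At sufficiently long horizons, no player can improve on this by more than logarithmic factors. The second term is the cost of learning how to replace a distribution by a single decision, which exp-concavity provides for free.

Our algorithm evaluates past costs at many points, and its constants are far from practical. We leave open the exact power of $\log T$, and whether the same regret is possible at a cost per round close to that of the Online Newton Step.

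## Appendix 1 The gain from moving weights

The proof combines the volume argument of Blum and Kalai (1997) with a quadratic potential of the kind used in pathwise hedging (Shafer and Vovk 2001).

*Proof of Lemma 5* In round $t$, let $\mathbf E$ denote expectation under $p_t$. Put $\gamma_t=g_t-\mathbf Eg_t$ and $A_t=\mathbf Ee^{-\eta\gamma_t}$. Then $1\le A_t\le1+\eta^2v_t$.

Let $Z_t=\int\exp(-\eta\sum_{i<t}g_i)$. Then $Z_1=1$, and
$$\log(Z_{t+1}/Z_t)=-\eta\mathbf Eg_t+\log A_t\le-\eta\mathbf Eg_t+\eta^2v_t.$$
Let $x^*$ minimize $\sum_{t\le\tau}f_t$, with value $F^*$. The set $(1-\frac1T)(x^*,x^*)+\frac1T(\mathcal P\times\mathcal P)$ has measure $T^{-2n}$. On it, $\sum_{t\le\tau}g_t\le F^*+1$ by convexity. So $Z_{\tau+1}\ge T^{-2n}e^{-\eta(F^*+1)}$, and
$$\sum_{t\le\tau}\mathbf E_{p_t}g_t\le F^*+1+\frac{2n\log T}\eta+\eta\sum_{t\le\tau}v_t.\tag{14}$$

Next write $p_{t+1}=p_t(1+e_t)$, where $e_t=e^{-\eta\gamma_t}/A_t-1$. In the identity
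$$e_t+\eta\gamma_t=(e^{-\eta\gamma_t}-1+\eta\gamma_t)-e^{-\eta\gamma_t}(1-1/A_t),$$
the right side is a difference of two nonnegative terms, each with mean $A_t-1$. Hence
$$\mathbf E|e_t+\eta\gamma_t|\le2\eta^2v_t.$$
Also $\mathbf Ee_t^2\le\mathrm{Var}(e^{-\eta\gamma_t})\le\eta^2e^{2\eta}v_t\le2\eta^2v_t$.

Consider the potential $\Phi_t=\int(p_t-b_t)^2/b_t$. Where a mark is renewed, the new integrand is zero, and $(p_{t+1}-b_t)^2/b_t\ge|b_{t+1}-b_t|/4$. Using $|u_t|\le1/2$,
$$\begin{aligned}\Phi_{t+1}+\frac{M_t}4&\le\int\frac{(p_{t+1}-b_t)^2}{b_t}\\&=\Phi_t+2\mathbf E[u_te_t]+\mathbf E[(1+u_t)e_t^2]\\&\le\Phi_t-2\eta\mathbf E[u_t\gamma_t]+5\eta^2v_t.\end{aligned}$$
By the definition of $q_t$, we have $\mathbf E[u_t\gamma_t]=2(\mathbf E_{q_t}g_t-\mathbf E_{p_t}g_t)$. Sum over $t$, using $\Phi_1=0\le\Phi_{\tau+1}$:
$$\sum_{t\le\tau}(\mathbf E_{q_t}g_t-\mathbf E_{p_t}g_t)\le\frac{5\eta}4\sum_{t\le\tau}v_t-\frac M{16\eta}.$$
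Adding (14) proves the lemma. □

## Appendix 2 Comparing variances

*Proof of Lemma 6* We drop the index $t$. We use twice the inequality
$$\min\{1,(a+b)^2\}\le2a^2+2|b|,\tag{15}$$
which holds for all real $a$ and $b$. Let $X=\lambda(z)$, and let $s^2$ be its variance under $p$. Subscripts 1 and 2 denote independent copies.

We have $g=X+\delta$, where $g\in[0,1]$ and $\delta\ge0$. By (15),
$$v=\tfrac12\mathbf E_p(g_1-g_2)^2\le2s^2+2\beta.$$
Since also $v\le1$, it follows that $v\le2\min\{1,s^2\}+2\beta$. If $s=0$ we are done.

Otherwise, by (F1) and (F3), the density of $X$ is at most $1/s$ under $p$, and so at most $6/s$ under $\nu$. Hence, under $\nu$, we have $|X_1-X_2|\ge s/24$ with probability at least $1/2$. By (7), $f(z)-X$ is nonnegative and has mean at most $6\beta$ under $\nu$. A second use of (15) gives
$$\frac{\min\{1,s^2\}}{1152}\le\mathbf E_\nu\min\{1,(X_1-X_2)^2\}\le4\,\mathrm{Var}_\nu f(z)+24\beta.$$
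Therefore $v\le9216\,(\mathrm{Var}_\nu f(z)+6\beta)+2\beta$, which implies the lemma. □
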